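\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Exact Stationarity Conditions and Unbounded Solution Multiplicity in Extremum Seeking Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical extremum seeking control (ESC) may settle at periodic solutions that have nothing to do with the optimum. Trollberg and Jacobsen explained this by a necessary phase condition, simplified by neglecting the harmonics that circulate in the loop, and computed five coexisting solutions for a tubular reactor. We first replace that condition by a necessary and sufficient one for low-amplitude solutions with the period of the forcing. It holds for smooth, locally exponentially stable plants and small perturbation amplitudes, at any frequency, gain and first-order filters for which a certain Hill determinant is nonzero. We then show that tuning cannot in general restore uniqueness: one plant, with linear third-order dynamics, an analytic output and steady-state map $-u^2$, has infinitely many exponentially stable periodic solutions for every tuning. Finally, we count the solutions for the reactor. With $n$ cells, perturbation frequency $\omega$, high-pass frequency $\omega_h$, and sufficiently small gain and amplitude, there are $\pi^{-1}\sqrt{n\ln(1+\omega^2/\omega_h^2)}+O(1)$ solutions of the forcing period on a sufficiently large compact range of feed rates. Up to a bounded error, half of them are stable. The undiscretized reactor has at least $\omega/(2\pi a)-O(1)$ stable solutions at amplitude $a$, for any fixed gain and filters. It has infinitely many for every tuning if the flow depends exponentially on the input.
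\end{abstract}

\noindent\emph{Keywords:} extremum seeking control; solution multiplicity; Hill determinants; plug flow

\section{Introduction}
Extremum seeking control optimizes the steady state of a plant by perturbing its input and correlating the output with the perturbation. Krsti\'c and Wang \cite{kw} proved that a suitably slow loop has a stable periodic solution near the optimum. Tan, Ne\v si\'c and Mareels \cite{tnm} obtained semi-global practical stability, with a tuning that depends on a prescribed bounded set of initial states. For static maps and a loop without filters, Karafyllis and Krsti\'c \cite{kk} recently established non-local uniqueness and attractivity of the periodic solution at small gain and amplitude. With plant dynamics and a fixed tuning, uniqueness can fail, as was observed for a biochemical process in \cite{tcj}.

The closest work to the present one is that of Trollberg and Jacobsen \cite{tj}. They derived a necessary condition for low-amplitude periodic solutions, which involves an unknown harmonic of the input. By neglecting this harmonic they obtained a condition on the phase-lag of the linearized plant, and they related its folds to solution multiplicity. Their stability discussion assumes a small gain and is not claimed to be rigorous. For a tubular reactor discretized into 40 cells they found five solutions numerically, three of them stable. That reactor has since been used as a benchmark for a dither-free controller \cite{kim}. To our knowledge, three questions have remained open: which condition is exact when the harmonics are retained, how many solutions there can be, and whether some tuning always removes the spurious ones.

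In Section 2 we sum the harmonics of the linearized loop. For small perturbation amplitudes this gives a necessary and sufficient condition at any gain where a Hill determinant is nonzero. In Section 3 we show that nondegenerate folds of this condition yield folds of the full loop, and we construct a plant with a quadratic steady-state map that has infinitely many stable solutions for every tuning. Section 4 computes the critical Floquet exponent of the low-amplitude solutions without assuming a small gain. Section 5 treats the reactor. At small amplitude, the number of solutions grows as the square root of the number of cells. Without discretization, the number of stable solutions grows at least in inverse proportion to the amplitude. The tools are classical: Lyapunov--Schmidt reduction \cite{ch}, Hill determinants and harmonic transfer functions \cite{mw,wh}, and small-gain estimates \cite{khalil}.

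\section{Necessary and sufficient conditions for stationarity}
\subsection{The ESC loop}
We study the loop of \cite{kw,tj},
\begin{equation}\label{loop}
\begin{aligned}
\dot x&=f(x,\hat u+a\sin\omega t), & y&=h(x), & e&=y-\eta,\\
\dot\eta&=\omega_h e, & \dot\xi&=\omega_l(e\sin\omega t-\xi), & \dot{\hat u}&=k\xi .
\end{aligned}
\end{equation}
A \emph{tuning} is any choice of positive $a,\omega,\omega_h,\omega_l,k$. For $u$ in an open interval the plant has an equilibrium $l(u)$. We assume that $f,h,l$ are $C^\infty$ and that $A=f_x(l(u),u)$ is Hurwitz. The steady-state map is $J=h\circ l$, the local transfer function is $G_u(s)=h_x(sI-A)^{-1}f_u$, and the high-pass filter is $F_H(s)=s/(s+\omega_h)$.

Put $T=2\pi/\omega$. A $T$-periodic solution is called a \emph{period-one solution}. For a $T$-periodic signal $g$, we write $\av g$ for its mean and $g_m$ for its Fourier coefficients. With $z=(x,\eta,\xi,\hat u)$, the loop at $a=0$ has the curve of equilibria $z^0(u)=(l(u),J(u),0,u)$. Stability is local throughout, and $M$ denotes a constant that may change between occurrences.

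The simplified condition of \cite{tj} is
\begin{equation}\label{C}
C(u):=\RE\{F_H(i\omega)G_u(i\omega)\}=0 .
\end{equation}

\subsection{The harmonics in the loop}
In the linearized loop, the transfer function from the demodulated signal to $e$ is
\[
P_u(s)=\frac{k\omega_lG_u(s)}{(s+\omega_h)(s+\omega_l)} .
\]
Let $p_m=P_u(im\omega)/2$. On compact sets of $u$, the number $p_m$ and each of its $u$-derivatives are $O(km^{-3})$. For $j\ge1$ define
\begin{equation}\label{D}
D_j(u)=\sum_I(-1)^{|I|}\prod_{m\in I}p_mp_{m+1},
\end{equation}
where $I$ runs over the finite subsets of $\{j,j+1,\dots\}$ without two consecutive elements, the empty set included. Splitting the sum according to whether $j\in I$ gives
\begin{equation}\label{rec}
D_j=D_{j+1}-p_jp_{j+1}D_{j+2}.
\end{equation}
Thus $D_j$ is a one-sided Hill determinant. In any submultiplicative norm,
\begin{equation}\label{Dbound}
\|D_j-1\|\le\exp\Big(\sum_{m\ge j}\|p_m\|\,\|p_{m+1}\|\Big)-1 .
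\end{equation}
In particular, $D_j$ is smooth in $u$ and bounded in $j$. It is also entire in $k^2$ and equal to $1$ at $k=0$. At each operating point, $D_1$ therefore vanishes only for isolated gains.

\begin{lemma}\label{lem}
Let $(e_m)_{m\ge1}$ be bounded, and suppose that $e_m=ip_m(e_{m+1}-e_{m-1})$ for $m\ge2$. Then
\begin{equation}\label{key}
D_1e_1=D_2(e_1-ip_1e_2).
\end{equation}
If moreover $D_1\ne0$ and $e_1=ip_1e_2$, then all $e_m$ vanish.
\end{lemma}
\begin{proof}
For $m\ge2$ put $W_m=D_me_m+ip_mD_{m+1}e_{m-1}$. The two recurrences give
\[
W_m=(D_m-D_{m+1})e_m+ip_mD_{m+1}e_{m+1}=ip_mW_{m+1}.
\]
Since $W_m$ is bounded and $p_m\to0$, all $W_m$ are zero. Substituting $D_2e_2=-ip_2D_3e_1$ into the right side of \eqref{key} proves that identity.

Under the additional hypotheses, $e_1=0$. Suppose that $e_m$ is the first nonzero term. Then $W_m=0$ gives $D_m=0$, and the equation for $e_{m-1}$ gives $p_{m-1}=0$. By \eqref{rec}, $D_{m-1}=0$, and then successively $D_1=0$. This is a contradiction.
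\end{proof}

\subsection{Stationary solutions of the loop}
Where $D_1\neq0$, define
\begin{equation}\label{E}
E(u)=\RE\Big\{F_H(i\omega)G_u(i\omega)\frac{D_2(u)}{D_1(u)}\Big\}.
\end{equation}

\begin{theorem}\label{th:exact}
Fix any $\omega,\omega_h,\omega_l,k>0$, and let $K$ be a compact interval on which $D_1\ne0$. There are $\rho,a_0>0$ and a smooth function $\mathcal E(u,a)$ with $\mathcal E(u,0)=E(u)$ such that the following holds for $u\in K$ and $0<a<a_0$. The loop \eqref{loop} has a period-one solution with
\begin{equation}\label{low}
\av{\hat u}=u,\qquad \max_t|z(t)-z^0(u)|<\rho
\end{equation}
if and only if $\mathcal E(u,a)=0$. For each such $u$ the solution is unique, and $z(t)-z^0(u)=O(a)$.
\end{theorem}

We call the solutions satisfying \eqref{low} \emph{low-amplitude solutions}.

\begin{proof}
Introduce an unknown constant $\mu$ and replace the $\xi$-equation by
\begin{equation}\label{unfold}
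\dot\xi=\omega_l(w-\xi),\qquad w=e\sin\omega t-\mu .
\end{equation}
We seek a $T$-periodic $C^1$ function $z$ and a number $\mu$ that solve the modified loop with $\av{\hat u}=u$. At $a=0$, one solution is $(z^0(u),0)$. The derivative of this problem with respect to $(z,\mu)$ is a compact perturbation of the isomorphism $(z,\mu)\mapsto(\dot z+z,\mu)$, so it is Fredholm of index zero.

Consider the linearized problem, with the same letters for the variations, with $\av{\hat u}=0$, and with plant input $\hat u+\alpha\sin\omega t$. Periodicity of $\eta$, $\hat u$ and $\xi$ gives $e_0=\xi_0=w_0=0$. Hence
\begin{equation}\label{mu}
\mu=\av{e\sin\omega t}=-\IM e_1 .
\end{equation}
For $m\ge1$ we have $w_m=(e_{m-1}-e_{m+1})/(2i)$, and so
\[
e_1-ip_1e_2=\frac{\alpha}{2i}F_H(i\omega)G_u(i\omega),\qquad
e_m=ip_m(e_{m+1}-e_{m-1})\quad(m\ge2).
\]
If $\alpha=0$, Lemma \ref{lem} gives $e=0$. It follows in turn that $\mu$, $\xi$, $\hat u$, $x$ and $\eta$ vanish. The derivative is thus injective, hence invertible.

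The implicit function theorem now gives a smooth and locally unique solution $z(t;u,a)$, $\mu(u,a)$, uniformly for $u$ in the compact set $K$. By the differential equation, a solution that is uniformly close to $z^0(u)$ is also $C^1$-close to it when $a$ is small. The solutions of \eqref{loop} satisfying \eqref{low} are therefore precisely those members of the family for which $\mu(u,a)=0$.

Since $\mu(u,0)=0$, we can write $\mu=a\mathcal E(u,a)/2$ with $\mathcal E$ smooth. The $a$-derivative of the family at $a=0$ solves the linearized problem with $\alpha=1$. By \eqref{key}, it has $e_1=F_H(i\omega)G_u(i\omega)D_2/(2iD_1)$. Then \eqref{mu} gives $\partial_a\mu(u,0)=E(u)/2$.
\end{proof}

\subsection{Interpretation as a corrected phase condition}
If $G_u(i\omega)D_2\ne0$, the equation $E(u)=0$ reads
\[
\angle G_u(i\omega)\equiv\frac\pi2-\angle F_H(i\omega)-\angle\frac{D_2}{D_1}\pmod\pi .
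\]
The last term is absent from \eqref{C}. When no denominator vanishes, \eqref{rec} gives
\[
\frac{D_2}{D_1}=\cfrac{1}{1-\cfrac{p_1p_2}{1-\cfrac{p_2p_3}{1-\cdots}}}\;,
\]
so the correction depends on the response of the plant at all multiples of $\omega$. By \eqref{D},
\begin{equation}\label{smallk}
E=C+\RE\{F_H(i\omega)G_u(i\omega)p_1p_2\}+O(k^4)\qquad(k\to0)
\end{equation}
in $C^r(K)$ for every $r$. Condition \eqref{C} is thus the zero-gain limit of the exact condition. Its error is in general of order $k^2$, and it does not disappear as $a\to0$.

\section{Solution multiplicity}
\subsection{Number of solutions and fold bifurcations}
Theorem \ref{th:exact} allows statements about the scalar function $E$ to be transferred to the full loop.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{th:exact}, the following hold for all sufficiently small $a>0$.
\begin{enumerate}
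\item[(i)] Each simple zero $u_0$ of $E$ in the interior of $K$ gives exactly one low-amplitude solution with mean input near $u_0$. Its mean input is $u(a)=u_0+O(a)$.
\item[(ii)] If $E$ has $N<\infty$ zeros in $K$, counted with multiplicity, there are at most $N$ low-amplitude solutions with mean input in $K$.
\item[(iii)] Let $\omega$ vary, and suppose that $E=E_u=0$ and $E_\omega E_{uu}\ne0$ at $(u_0,\omega_0)$, with $u_0$ interior to $K$. Then a branch of period-one solutions has a quadratic fold within $O(a)$ of $(u_0,\omega_0)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) is the implicit function theorem for $\mathcal E$. Near a zero of $E$ of order $r$, the derivative $\partial_u^r\mathcal E$ does not vanish, so Rolle's theorem gives (ii). For (iii), rescale time so that the period is $2\pi$. The proof of Theorem \ref{th:exact} then makes $\mathcal E$ smooth in $\omega$ as well. At $a=0$, the map $(u,\omega)\mapsto(\mathcal E,\mathcal E_u)$ has Jacobian determinant $-E_\omega E_{uu}\ne0$ at the given point. Its zero therefore persists, with $\mathcal E_\omega\mathcal E_{uu}\ne0$.
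\end{proof}

\subsection{Infinitely many stable solutions for every tuning}
The preceding results concern a compact range of inputs, with the amplitude chosen afterwards. Over the whole input range, no tuning need give uniqueness. This is so even if the time constants are independent of the input and \eqref{C} has a single zero.

Let $\ell(s)=\ln(1+s^2)$ and $\Psi(s)=\sqrt2\sin\ell(s)-\ell(s)$, and consider
\begin{equation}\label{plant}
\begin{gathered}
\dot x_1=u-x_1,\qquad \dot x_2=x_1-x_2,\qquad \dot x_3=x_2-x_3,\\
h(x)=\Psi(x_1)-\big(x_1^2+\Psi(x_1)\big)\exp\big(-x_1^2Q(x)\big),\qquad
Q(x)=(x_1-x_2)^2+(x_2-x_3)^2 .
\end{gathered}
\end{equation}
Both $Q$ and its gradient vanish at steady states. Hence $J(u)=-u^2$ and $G_u(s)=-2u/(s+1)$. Since
\begin{equation}\label{c0}
c_0:=\RE\frac{F_H(i\omega)}{1+i\omega}=\frac{\omega^2(1+\omega_h)}{(1+\omega^2)(\omega^2+\omega_h^2)}>0,
\end{equation}
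the only zero of $C$ is the optimum. A sinusoidal perturbation, however, keeps $Q$ away from zero. At large inputs the loop then responds to the local maxima of $\Psi$.

\begin{theorem}\label{th:all}
For every tuning, the loop \eqref{loop} with the plant \eqref{plant} has infinitely many exponentially stable period-one solutions. They can be chosen so that their mean inputs tend to $+\infty$ and their mean outputs to $-\infty$.
\end{theorem}
\begin{proof}
Define $U=U_j>0$ by $\ell(U_j)=\pi/4+2\pi j$, and put $\delta=U^{-2}$. Change variables by
\[
x_i=U+X_i,\qquad \hat u=U+\theta,\qquad \eta=\Psi(U)+\delta\tilde\eta,\qquad \xi=\delta\tilde\xi .
\]
The function $\ell\mapsto\sqrt2\sin\ell-\ell$ has first derivative $0$ and second derivative $-1$ at $\ell(U)$. Also, $U[\ell(U+X_1)-\ell(U)]\to2X_1$ in $C^1$ on compact sets as $j\to\infty$. On compact subsets of $\{Q(X)>0\}$, the second term of $h$ and its gradient decay faster than any power of $U$. On such sets, therefore,
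\[
\delta^{-1}\big(h(x)-\Psi(U)\big)\to-2X_1^2\quad\text{in }C^1 .
\]
The equation for $\theta$ is $\dot\theta=\delta k\tilde\xi$.

In the limit system $\theta$ is constant, and $Z=(X,\tilde\eta,\tilde\xi)$ is the state of a cascade of stable first-order filters. For each $\theta$ there is a unique $T$-periodic solution $Z_\theta(t)$, and its Floquet exponents are $-1,-1,-1,-\omega_h,-\omega_l$. Along it, $X_1-X_2$ and $X_2-X_3$ are nonzero sinusoids whose phases differ by $\arctan\omega\in(0,\pi/2)$. They have no common zero, so $Q>0$ along the orbit. Moreover,
\[
X_1=\theta+a\IM\frac{e^{i\omega t}}{1+i\omega}.
\]
Only the first harmonic of $-2X_1^2$ contributes to the mean of $\tilde\xi$, and \eqref{c0} gives $\av{\tilde\xi}=-2ac_0\theta$.

Near $(Z_0(0),0)$, write the period map of the $j$th system as
\[
(Z,\theta)\mapsto\big(\Pi^j(Z,\theta),\ \theta+\delta\Sigma^j(Z,\theta)\big),\qquad \Sigma^j=k\int_0^T\tilde\xi\,dt .
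\]
The maps $\Pi^j,\Sigma^j$ converge in $C^1$ to their counterparts $\Pi,\Sigma$ for the limit system. Fixed points are the zeros of $(\Pi^j-Z,\Sigma^j)$. The limit of this map vanishes at $(Z_0(0),0)$. Its Jacobian there is invertible, because $I-\Pi_Z$ is invertible and the Schur complement is
\[
\Sigma_\theta+\Sigma_Z(I-\Pi_Z)^{-1}\Pi_\theta=\frac{d}{d\theta}\Sigma(Z_\theta(0),\theta)=-2kTac_0<0 .
\]
For all large $j$ there is consequently a fixed point, and it tends to $(Z_0(0),0)$.

Five of its multipliers tend to the eigenvalues of $\Pi_Z$, which lie in the open unit disc. The sixth, $\Lambda$, tends to $1$. The Schur determinant formula gives
\[
\Lambda-1=\delta\big[\Sigma^j_\theta+\Sigma^j_Z(\Lambda I-\Pi^j_Z)^{-1}\Pi^j_\theta\big]=\delta\,[-2kTac_0+o(1)].
\]
Thus $|\Lambda|<1$ for large $j$, and the solution is exponentially stable. Its mean input is $U_j+o(1)$ and its mean output is $1-\ell(U_j)+o(1)$.
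\end{proof}

There is no conflict with \cite{tnm}, where the tuning is selected after a bounded set of initial states has been fixed. Theorem \ref{th:all} shows that no single tuning can serve all such sets.

\section{Stability of stationary solutions}
We return to the low-amplitude solutions. At $a=0$, the variational equation about $z^0(u)$ has the constant solution $\zeta_0=dz^0/du$. To remove it, use the same letters for the variations and put $X=x-l'(u)\hat u$ and $H=\eta-J'(u)\hat u$. Then
\begin{equation}\label{inner}
\dot X=AX-kl'\xi,\qquad \dot H=\omega_he-kJ'\xi,\qquad \dot\xi=\omega_l(w-\xi),\qquad e=h_xX-H,
\end{equation}
with $w=e\sin\omega t$. We call this periodic linear system the \emph{inner loop}. With $w$ regarded as an input, \eqref{inner} is Hurwitz and has transfer function $P_u$. By the small-gain theorem \cite{khalil}, the inner loop is exponentially stable whenever
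\begin{equation}\label{sg}
\sup_{\nu\in\mathbb R}|P_u(i\nu)|<1 .
\end{equation}
This bound is sufficient for the first hypothesis below, but is not required.

\begin{theorem}\label{th:stab}
Consider the solution in Corollary \ref{cor}(i). If the inner loop at $u_0$ is exponentially stable, then
\[
\beta:=1-2p_0\RE\{p_1D_2/D_1\}>0 .
\]
For small $a$, all Floquet multipliers but one then lie in the open unit disc. The remaining one is $e^{\lambda T}$, where
\[
\lambda=\frac{kaE'(u_0)}{2\beta}+O(a^2).
\]
The solution is thus exponentially stable if $E'(u_0)<0$ and unstable if $E'(u_0)>0$. If instead the inner loop has a multiplier outside the closed unit disc, the solution is unstable for small $a$.
\end{theorem}
\begin{proof}
At $a=0$ the multipliers are $1$ and those of the inner loop. Continuity gives the last assertion. Assume from now on that the inner loop is exponentially stable. The multiplier $1$ is then simple and continues smoothly as a real multiplier $e^{\lambda(a)T}$, while the others stay in the open unit disc.

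Let $\mathcal A(t,a)$ be the Jacobian of \eqref{loop} along the solution. There is a periodic $\psi(t,a)$, smooth in $a$, with $\dot\psi=-\mathcal A^{\top}\psi+\lambda\psi$. At $a=0$ the product $\psi^\top\zeta_0$ is a nonzero constant, which we normalize to $1$. Differentiate the family in the proof of Theorem \ref{th:exact} with respect to $u$, at $u=u(a)$. The function $\zeta=\partial_uz$ satisfies $\dot\zeta=\mathcal A\zeta-\omega_l\mu_u\mathbf e_\xi$, where $\mathbf e_\xi$ is the unit vector in the $\xi$-direction. Averaging the derivative of $\psi^\top\zeta$ gives
\begin{equation}\label{adj}
\lambda\av{\psi^\top\zeta}=\mu_u\,\omega_l\av{\psi_\xi},\qquad \mu_u=\tfrac a2E'(u_0)+O(a^2).
\end{equation}

To evaluate $\av{\psi_\xi}$ at $a=0$, drive \eqref{inner} by $w=e\sin\omega t+1$ and take its periodic solution. Since $\av\xi=w_0$, this lifts to a solution of $\dot z=\mathcal Az+\omega_l\mathbf e_\xi$ that equals $kw_0t\,\zeta_0$ plus a periodic function. Integrating the derivative of $\psi^\top z$ over a period gives $\omega_l\av{\psi_\xi}=kw_0$. The harmonics satisfy $e_0=2p_0w_0$ and $e_m=ip_m(e_{m+1}-e_{m-1})$ for $m\ge1$. By \eqref{key}, $e_1=-ip_1e_0D_2/D_1$. Hence $w_0=1-\IM e_1$ becomes $\beta w_0=1$. Together with \eqref{adj}, this proves the formula for $\lambda$.

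It remains to determine the sign of $\beta$. For real $s\ge0$ put $p_m(s)=P_{u_0}(s+im\omega)/2$, and define on $\ell^2(\mathbb Z)$
\[
(\mathcal H(s)e)_m=ip_m(s)(e_{m+1}-e_{m-1}).
\]
We have $|p_m(s)|\le M(1+s+|m|)^{-3}$. So $\mathcal H(s)$ is trace class, depends continuously on $s$ in trace norm, and tends to zero as $s\to\infty$. For trace-class operators, $\det(I-\mathcal H)$ is continuous in trace norm and vanishes exactly when $1$ is an eigenvalue of $\mathcal H$ \cite[Ch.~3]{simon}. Expand the symmetric finite sections along row $0$, use $p_{-m}=\overline{p_m}$, and pass to the limit. This gives
\[
\Delta(s):=\det(I-\mathcal H(s))=|D_1|^2-2p_0\RE\{p_1D_2\overline{D_1}\},
\]
with all quantities formed from $p_m(s)$. Thus $\Delta$ is real and continuous, and $\Delta(s)\to1$ as $s\to\infty$. If $\Delta(s)=0$, an eigenvector gives a solution of the inner loop with output $e^{st}\sum_me_me^{im\omega t}$, which does not decay. Hence $\Delta$ has no zero on $[0,\infty)$, and $\beta=\Delta(0)/|D_1|^2>0$.
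\end{proof}

\section{Example: counting the solutions for a tubular reactor}
The reactor of \cite{tj} carries the reactions $A\to B\to C$ in plug flow with velocity $v$:
\begin{equation}\label{pde}
\partial_tc^A=-v\,\partial_\chi c^A-k_1c^A,\qquad
\partial_tc^B=-v\,\partial_\chi c^B+k_1c^A-k_2c^B,\qquad 0\le\chi\le1 .
\end{equation}
The inlet values are $c^A=1$ and $c^B=0$, and the output is $c^B$ at the outlet. Throughout this section we fix $k_1>k_2>0$ and put $c=k_1/(k_1-k_2)$.

\subsection{The discretized reactor}
Take $u=v>0$ and use $n$ cells, so that $\partial_\chi c^A$ is replaced by $n(c^A_j-c^A_{j-1})$, and likewise for $c^B$. Both $c^A$ and $c^A+c^B/c$ then satisfy
\[
\dot d_j=nv(d_{j-1}-d_j)-\kappa d_j,\qquad d_0=1,
\]
with $\kappa=k_1$ and $\kappa=k_2$, respectively. With $\tau=1/v$, the steady state is $(1+\kappa\tau/n)^{-j}$. The relative deviations $r_j$ from it obey the linearized equations
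\[
(s+nv+\kappa)r_j=(nv+\kappa)r_{j-1}+\kappa\tau\,\delta v,\qquad r_0=0 .
\]
Summing the geometric series, and writing $R(s)=(1+\tau s/n)^{-n}$, we obtain
\begin{equation}\label{G}
G_v(s)=\frac{c\tau}{s}\Big[k_2\big(R(k_2)-R(k_2+s)\big)-k_1\big(R(k_1)-R(k_1+s)\big)\Big].
\end{equation}
The number of solutions turns out to be governed by
\[
N_n=\frac1\pi\sqrt{n\ln(1+\omega^2/\omega_h^2)} .
\]

\begin{theorem}\label{th:count}
Fix $\omega,\omega_h,\omega_l>0$.
\begin{enumerate}
\item[(i)] For every $k>0$ there are $v_0>0$ and $n_0$ such that, for $n\ge n_0$, the function $E$ is defined on $(0,v_0]$ and has finitely many zeros there. Let $K=[v_1,v_0]$, with $v_1>0$ below all these zeros. For all sufficiently small $a$, there are $N_n+O(1)$ low-amplitude solutions with mean input in $K$.
\item[(ii)] For all large $n$, the function $C$ has finitely many zeros on $(0,\infty)$. Let $K\subset(0,\infty)$ be a compact interval containing them in its interior. For every sufficiently small $k$, and then all sufficiently small $a$, there are $N_n+O(1)$ period-one solutions with mean input in $K$ and concentrations in $[0,1]$. This count includes solutions of any amplitude.
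\end{enumerate}
In both cases, $N_n/2+O(1)$ of the solutions are exponentially stable and $N_n/2+O(1)$ are unstable. The thresholds on $a$, and on $k$ in (ii), may depend on $n$ and $K$. The $O(1)$ terms are bounded independently of $n$, $K$ and $a$, and in (ii) also of $k$.
\end{theorem}
\begin{proof}
\emph{Step 1: estimates for large residence times.} Fix $k\ge0$, where $k=0$ means $E=C$. Let $\tau\ge1$ and $n\ge4$. The constants below do not depend on $n$ or $\tau$. Put
\[
\epsilon=\frac{R(k_1)}{R(k_2)}+\tau^2R(k_2).
\]
The first term is at most $\exp[-(k_1-k_2)n\tau/(n+k_1\tau)]$, and $R(k_2)\le(1+k_2\tau/4)^{-4}$. Therefore
\begin{equation}\label{eps}
\epsilon\le M\min(\tau,n)^{-2}.
\end{equation}
We use the submultiplicative pointwise norm $|g|_*=|g|+|\partial_\tau g|+|\partial_\tau^2g|/2$. For $\RE s=\kappa>0$,
\[
|R(s)|\le R(\kappa),\quad |\partial_sR(s)|\le\tau R(\kappa),\quad
|\partial_\tau R(s)|\le|s|R(\kappa),\quad |\partial_\tau^2R(s)|\le2|s|^2R(\kappa).
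\]
With \eqref{G}, these bounds give
\[
\sup_\nu|P_v(i\nu)|\le M\tau^2R(k_2),\qquad |p_m|_*\le M\tau R(k_2)/m .
\]
Take $\tau\ge\tau_0$ and $n\ge\tau_0$, with $\tau_0$ large. Then \eqref{sg} holds, and \eqref{Dbound} gives $D_1\ne0$ and $|D_2/D_1-1|_*\le M\epsilon$. For fixed $s$ with $\RE s\ge k_2$, the logarithmic $\tau$-derivative of $R(s)/R(k_2)$ is
\[
\frac{k_2}{1+k_2\tau/n}-\frac{s}{1+s\tau/n}.
\]
This function and its derivative are uniformly bounded. Hence $|R(s)/R(k_2)|_*\le MR(\RE s)/R(k_2)$.

Define
\[
\vartheta=\arctan\frac{\omega}{\omega_h},\qquad
\varphi=n\arctan\frac{\omega\tau}{n+k_2\tau},\qquad S(\varphi)=\cos^n(\varphi/n).
\]
The variable $\varphi$ increases with $\tau$, and $R(k_2+i\omega)/R(k_2)=Se^{-i\varphi}$. Substitution of \eqref{G} into \eqref{E} now gives
\begin{equation}\label{form}
E=\frac{ck_2\tau R(k_2)}{|\omega_h+i\omega|}\big[\cos\vartheta-S(\varphi)\cos(\varphi+\vartheta)+r\big],\qquad |r|_*\le M\epsilon .
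\end{equation}

\emph{Step 2: the range containing the zeros.} Let $\varphi_n\in(0,n\pi/2)$ solve $S(\varphi_n)=\cos\vartheta$. The expansion of $\ln\cos$ at zero gives
\[
\varphi_n=\sqrt{2n\ln\sec\vartheta}+O(n^{-1/2})=\pi N_n+o(1).
\]
Since $S'/S=-\tan(\varphi/n)$, both $S(\varphi_n-1)-\cos\vartheta$ and $\cos\vartheta-S(\varphi_n+1)$ exceed a positive constant times $n^{-1/2}$. Since $\varphi\le\min(\omega\tau,n\pi/2)$, estimate \eqref{eps} gives $r=O(1/n)$ for $\varphi\ge\varphi_n/2$. For $\varphi\le\varphi_n/2$ we have $S\ge S(\varphi_n/2)\to(\cos\vartheta)^{1/4}$, while $|r|\le M\tau_0^{-2}$.

Choose first $\tau_0$ and then $n$ large. As $S$ is decreasing, \eqref{form} has no zero with $\varphi\ge\varphi_n+1$, and
\begin{equation}\label{B}
B(\varphi):=\frac{\cos\vartheta+r}{S(\varphi)}<1\qquad\text{for }\varphi(\tau_0)\le\varphi\le\varphi_n-1 .
\end{equation}

\emph{Step 3: counting.} On $\mathcal I=[\varphi(\tau_0),\varphi_n+1]$, the zeros of $E$ are those of $Y=\cos(\varphi+\vartheta)-B$. On this interval $S$ is bounded away from zero, $S'/S=O(n^{-1/2})$, and $(S'/S)'=O(1/n)$. Also,
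\[
\tau=\frac{n\tan(\varphi/n)}{\omega-k_2\tan(\varphi/n)}
\]
has uniformly bounded first and second $\varphi$-derivatives there. By enlarging $\tau_0$ and $n$, we may thus assume that $B>0$, $|B'|<1/2$ and $|B''|<1/2$ on $\mathcal I$.

The zeros of $Y$ then lie in the arches $|\varphi+\vartheta-2\pi j|\le\pi/2$. Within an arch, $Y'$ can vanish only in the subinterval where $|\sin(\varphi+\vartheta)|<1/2$, and there $Y''<0$. By Rolle's theorem, each arch has at most two zeros in $\mathcal I$, counted with multiplicity. If the arch is contained in the interval in \eqref{B}, then $Y$ is positive at its centre and negative at its ends. Such an arch has exactly two simple zeros, with slopes of opposite sign.

Since $\varphi(\tau_0)\le\omega\tau_0$, there are $N_n/2+O(1)$ arches of this kind, and only $O(1)$ others meet $\mathcal I$. Corollary \ref{cor} and Theorem \ref{th:stab} give (i) and its stability counts, with $v_0=1/\tau_0$.

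\emph{Step 4: the remaining inputs and amplitudes.} Steps 1--3 with $k=0$ count the zeros of $C$ for $\tau\ge\tau_0$. By \eqref{G}, $C/\tau$ is a linear combination, with fixed nonzero coefficients, of the six functions $R(k_j)$ and $R(k_j\pm i\omega)$, $j=1,2$. On a complex neighbourhood of $[0,\tau_0]$ it converges uniformly to the same combination of six distinct exponentials, which is not identically zero. By Hurwitz's theorem, $C$ has $O(1)$ zeros with $\tau\le\tau_0$, counted with multiplicity.

Now fix $n$ and $K$. For small $k$, both $D_1\ne0$ and \eqref{sg} hold on $K$. By \eqref{smallk} and Rolle's theorem, $E$ retains the simple zeros of $C$ with the signs of their slopes, and the total multiplicity does not increase. This gives the asserted counts for low-amplitude solutions.

Finally, consider any period-one solution with mean input $\bar v\in K$ and concentrations in $[0,1]$. The plant is affine in the state and in the input. So $\tilde x=x-l(\bar v)$ satisfies
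\[
\dot{\tilde x}=A(\bar v)\tilde x+g(x)(v-\bar v),
\]
with $g(x)$ bounded. In the maximum norm, $\tilde x$, $\eta-J(\bar v)$ and $\xi$ are therefore bounded by $M\|v-\bar v\|$, where $M$ is independent of $k$ and $a$. The integrator gives $\|v-\bar v\|\le a+kTM\|v-\bar v\|$. For small $k$ it follows that $\|v-\bar v\|\le2a$. The solution thus satisfies \eqref{low} once $a$ is small, which proves (ii).
\end{proof}

The values $n=40$ and $\omega_h=\omega/10$ used in \cite{tj} give $N_n\approx4.3$, close to the five solutions computed there. The theorem shows that the count depends on the discretization and grows without bound as the grid is refined, with $a$ reduced accordingly.

\subsection{The plug-flow reactor}
We now consider \eqref{pde} itself, with $v=V(u)$. Suppose that $v>0$ and that the initial contents have left the reactor. Integration along characteristics gives the familiar transport-delay representation
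\begin{equation}\label{delay}
y(t)=\Phi(\tau(t)),\qquad \int_{t-\tau(t)}^tv(s)\,ds=1,\qquad \Phi(\tau)=c(e^{-k_2\tau}-e^{-k_1\tau}).
\end{equation}
We take \eqref{delay} as the plant. If $v$ is $T$-periodic and $mT\av v=1$ for an integer $m$, then $\tau\equiv mT$ and the output is constant. This elementary fact produces exact solutions of the loop, and the issue is their stability.

Put $L=mT$. Suppose that $V$ is smooth with $V,V'>0$ on $[u_m-a,u_m+a]$, and that $\bar v(t)=V(u_m+a\sin\omega t)$ has mean $1/L$. Then
\begin{equation}\label{blind}
\hat u\equiv u_m,\qquad \xi\equiv0,\qquad \eta\equiv\Phi(L)
\end{equation}
is a period-one solution for every gain and all filters. Near it, $\tau$ is a Lipschitz function of the input history, so the loop is a well-posed retarded equation. Stability refers to uniformly small changes in $\eta$, $\xi$ and the history of $\hat u$ over an interval of length $2L$.

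Assume that $\gamma=-\Phi'(L)>0$, which holds for large $m$. Define
\[
q(t)=\frac{\gamma L\av{V'(u_m+a\sin\omega t)}}{\bar v(t)},\qquad
\sigma=-\frac{\omega^2}{\omega^2+\omega_h^2}\av{q\sin\omega t},
\]
and let $q_M=\max q$ and $q_\Delta=\max q-\min q$. Since $q$ is a strictly decreasing function of $\sin\omega t$, we have $\sigma>0$. Put $b=q_ML/2$ if $V$ is linear, and $b=q_ML$ otherwise.

\begin{lemma}\label{lem:pf}
The solution \eqref{blind} is exponentially stable if
\[
\Gamma:=k\Big(2b+\frac{q_M}{\omega_h}+\frac{q_\Delta}{\omega_l}\Big)\Big(1+\frac{q_\Delta}{\sigma}e^{kTq_\Delta}\Big)<1 .
\]
\end{lemma}
\begin{proof}
Let $\theta=\hat u-u_m$, and write $[g]_t=\sup_{[t-2L,t]}|g|$. For small $[\theta]_t$, equation \eqref{delay} gives $\tau-L=O([\theta]_t)$. Since $\bar v(t-L)=\bar v(t)$, it then gives
\[
\bar v(t)(\tau-L)+\int_{t-L}^tV'(u_m+a\sin\omega s)\theta(s)\,ds=O([\theta]_t^2).
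\]
Comparing $\theta(s)$ with $\theta(t)$ in the integral, we find for $t\ge2L$ that
\begin{equation}\label{d}
y-\Phi(L)=q\theta+d,\qquad |d(t)|\le b[\dot\theta]_t+M[\theta]_t^2 .
\end{equation}

Let $\eta_p,\xi_p$ be the periodic solutions of
\[
\dot\eta_p=\omega_h(q-\eta_p),\qquad \dot\xi_p=\omega_l\big((q-\eta_p)\sin\omega t-\xi_p\big).
\]
Then $|\eta_p|\le q_M$ and $|\xi_p|\le q_\Delta$. Since $\av{q\cos\omega t}=0$, also $\av{\xi_p}=-\sigma$. The function $\xi_p+\sigma$ has mean zero and modulus at most $2q_\Delta$, so
\begin{equation}\label{trans}
\exp\Big(k\int_s^t\xi_p\Big)\le e^{kTq_\Delta}e^{-k\sigma(t-s)},\qquad t\ge s .
\end{equation}
In the variables $\tilde\eta=\eta-\Phi(L)-\eta_p\theta$ and $\tilde\xi=\xi-\xi_p\theta$, the loop becomes
\[
\dot{\tilde\eta}=\omega_h(d-\tilde\eta)-\eta_p\dot\theta,\qquad
\dot{\tilde\xi}=\omega_l\big((d-\tilde\eta)\sin\omega t-\tilde\xi\big)-\xi_p\dot\theta,\qquad
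\dot\theta=k(\xi_p\theta+\tilde\xi).
\]

Let $\varepsilon_0$ be the size of the initial deviation. By Gronwall's inequality, all deviations and $\dot\theta$ are $O(\varepsilon_0)$ on $[0,2L]$. Fix small $\nu,\varepsilon_1>0$. On any interval $[0,t_1]$ where $|\theta|\le\varepsilon_1$, put $\|g\|=\sup e^{\nu t}|g(t)|$. Variation of constants, \eqref{d} and \eqref{trans} give
\begin{align*}
\|d\|&\le M\varepsilon_0+e^{2\nu L}\big(b\|\dot\theta\|+M\varepsilon_1\|\theta\|\big),\\
\|\tilde\eta\|&\le M\varepsilon_0+\big(\omega_h\|d\|+q_M\|\dot\theta\|\big)/(\omega_h-\nu),\\
\|\tilde\xi\|&\le M\varepsilon_0+\big(\omega_l\|d\|+\omega_l\|\tilde\eta\|+q_\Delta\|\dot\theta\|\big)/(\omega_l-\nu),\\
\|\theta\|&\le M\varepsilon_0+ke^{kTq_\Delta}\|\tilde\xi\|/(k\sigma-\nu),\\
\|\dot\theta\|&\le k\big(q_\Delta\|\theta\|+\|\tilde\xi\|\big).
\end{align*}
Together they yield $\|\tilde\xi\|\le M\varepsilon_0+\Gamma'\|\tilde\xi\|$, where $\Gamma'\to\Gamma$ as $\nu,\varepsilon_1\to0$. Choose $\nu,\varepsilon_1$ so that $\Gamma'<1$. All five norms are then at most $M\varepsilon_0$, independently of $t_1$. For small $\varepsilon_0$, the bound $|\theta|\le\varepsilon_1$ is never attained, and the deviations decay as $e^{-\nu t}$.
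\end{proof}

\begin{theorem}\label{th:pf}
Fix any $\omega,\omega_h,\omega_l,k>0$, and consider the ESC loop with the plant \eqref{delay}.
\begin{enumerate}
\item[(i)] If $V(u)=u$, there is an integer $m_0$, independent of $a$, such that for every $a>0$ the loop has at least $\omega/(2\pi a)-m_0-1$ exponentially stable period-one solutions.
\item[(ii)] If $V(u)=e^u$, then for every $a>0$ the loop has infinitely many exponentially stable period-one solutions.
\end{enumerate}
\end{theorem}
\begin{proof}
For large $m$ we have $0<\gamma\le ck_2e^{-k_2mT}$.

In case (i), $u_m=1/L$, and \eqref{blind} exists whenever $aL<1$. Here $q=\gamma L^2/(1+aL\sin\omega t)$. The identity $\av{(1+aL\sin\omega t)^{-1}}=(1-a^2L^2)^{-1/2}$ gives
\begin{equation}\label{explicit}
q_\Delta\le q_M=\frac{\gamma L^2}{1-aL},\qquad
\frac{q_\Delta}{\sigma}=2\Big(1+\frac{\omega_h^2}{\omega^2}\Big)\Big(1+\frac1{\sqrt{1-a^2L^2}}\Big).
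\end{equation}
If $m\le1/(aT)-1$, then $1-aL\ge1/(m+1)$. The quantities $q_M/\gamma$, $b/\gamma$ and $q_\Delta/\sigma$ are then bounded by polynomials in $m$, uniformly in $a$. Hence $\Gamma<1$ for $m_0\le m\le1/(aT)-1$, with $m_0$ independent of $a$, and Lemma \ref{lem:pf} applies.

In case (ii), put $\Omega=\av{e^{a\sin\omega t}}$. Then $u_m=-\ln(L\Omega)$ is admissible for every $m$, and $q=\gamma L\Omega e^{-a\sin\omega t}$. The ratio $q_\Delta/\sigma$ is independent of $m$, while $q_ML\to0$. Thus $\Gamma\to0$ as $m\to\infty$.
\end{proof}

Case (i) is the actuation used in \cite{tj}, and case (ii) describes an ideal equal-percentage valve. The parameter values in \cite{tj} are $k_1=1$, $k_2=0.02$, $\omega=0.4$, $\omega_h=\omega_l=0.04$, $k=0.01$ and $a=0.001$. For these, $1/(aT)\approx63.7$, so \eqref{blind} gives 63 exact solutions. For $50\le m\le60$, equation \eqref{explicit} gives $L<943$, $q_M<0.009$ and $q_\Delta/\sigma<8.1$. Hence
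\[
\Gamma<0.01\cdot0.009\cdot993\cdot9.2<0.83 .
\]
At this very tuning, the undiscretized reactor therefore has at least eleven exponentially stable solutions.

\section{Conclusions and discussion}
The phase condition of \cite{tj} is the zero-gain limit of an exact condition, in which the frequency response is multiplied by a ratio of Hill determinants. For small perturbation amplitudes, and where $D_1\ne0$, the simple zeros of the corrected function give period-one solutions of the full loop. If the inner loop is exponentially stable, the sign of the slope decides their stability.

The multiplicity can be arbitrarily large. For the discretized reactor at small gain and amplitude, the number of solutions follows a square-root law in the number of cells. In plug flow, reducing the perturbation amplitude makes the number of stable solutions grow without bound. For the plant \eqref{plant}, and for the reactor with an exponential valve, every tuning leaves infinitely many stable solutions. In all these examples the solutions accumulate at an end of the input range. A bound on that range is therefore an essential part of any general convergence guarantee.

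Some questions are not settled here. Theorem \ref{th:exact} does not cover operating points with $D_1=0$, and its amplitude threshold is not explicit. Theorem \ref{th:pf} gives lower bounds only. Subharmonic solutions and the sizes of the domains of attraction have not been considered.

\end{document}
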